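# Elementary Proofs of the Characterizations of Uniformly Optimal Policies under Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benyamine, Grand-Clément, Petrik, Jordan and Durmus proved that a compact convex uncertainty set guarantees uniformly optimal stationary policies in a robust Markov decision process (MDP) exactly when it is s-rectangular, and deterministic ones exactly when it is sa-rectangular. We give a short proof of both theorems. For any non-rectangular set, we write down one reward function, centered at the midpoint of two worst-case kernels, for which the required policy does not exist. The argument separates a point from a convex set and completes a square. It needs neither the simultaneous solvability theorem, nor Fenchel conjugacy, nor Rademacher's theorem. We also simplify the proof of the companion theorem on risk measures, replacing a concentration analysis and four separate cases by one comparison.

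## 1 Introduction

A discounted MDP with known transition probabilities has a stationary deterministic policy that is optimal from all initial distributions at once [7]. This property is called *uniform optimality*. It survives in robust MDPs under sa-rectangularity [5, 6], and under s-rectangularity if randomization is allowed [12]. The main theorems of Benyamine et al. [2] are the converses of these two facts. The same paper treats the ambiguity-averse MDPs of [1], where it shows that, under mild assumptions, only two risk measures guarantee uniformly optimal stationary policies.

The proof of the converses in [2] has two substantial ingredients. The first is the theorem of Grand-Clément, Si and Wang [4] that rectangularity is equivalent to a simultaneous solvability property. The second is a non-constructive lemma on linear perturbations of concave functions, proved through Fenchel conjugacy and almost-everywhere differentiability. Grand-Clément's notes [3, Section 3.5.2] treat the s-rectangular case differently, through a set-valued map that sends a policy to the uniformly optimal policies of a rescaled problem.

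This paper makes two contributions.

1) For *robust MDPs*, we prove Theorems 3.3 and 3.4 and Corollary 3.5 of [2] from one explicit reward function, given in (3) below.

2) For *ambiguity-averse MDPs*, we prove Theorem 4.9 and Corollary 4.10 of [2] by showing that the risk of a random variable can depend only on its support.

All statements keep their original hypotheses. We include the classical sufficiency directions, and we use no result of [1–4].

**Notation.** The simplex over a finite set $\mathcal S$ is $\Delta(\mathcal S)$, and $\delta_s$ is the point mass at $s$. Arrays in $\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$ carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For such an array, $W_{sa}\in\mathbb R^{\mathcal S}$ is a row and $W_s=(W_{sa})_{a\in\mathcal A}$. A tilde marks a random variable, and $L_c^\infty$ consists of the bounded real random variables whose support is an interval. As in [2], the underlying probability space is rich enough to carry a uniform variable.

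## 2 Preliminaries on Nominal MDPs

Fix finite sets $\mathcal S$ of states and $\mathcal A$ of actions, rewards $r\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$, and a discount factor $\gamma\in[0,1)$. We write $\Pi_{\mathsf H}\supseteq\Pi_{\mathsf M}\supseteq\Pi_{\mathsf S}\supseteq\Pi_{\mathsf{SD}}$ for the history-dependent, Markovian, stationary, and stationary deterministic policies. Under a kernel $P\in\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$, a policy $\pi$ has value

$$V^{\pi,P}(s)=\mathbb E_s^{\pi,P}\Big[\sum_{t\ge0}\gamma^t\,r(\tilde S_t,\tilde A_t,\tilde S_{t+1})\Big].$$

This is a uniform limit of polynomials in $P$, so it is continuous in $P$. For any $v\in\mathbb R^{\mathcal S}$, telescoping gives

$$V^{\pi,P}(s)-v(s)=\mathbb E_s^{\pi,P}\Big[\sum_{t\ge0}\gamma^t\Big(P_{\tilde S_t\tilde A_t}^\top(r_{\tilde S_t\tilde A_t}+\gamma v)-v(\tilde S_t)\Big)\Big].\tag{1}$$

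We need this identity only for the sufficiency directions.

## 3 Uniform Optimality in Robust MDPs

In a robust MDP, an adversary picks the kernel once from a nonempty set $\mathcal P\subseteq\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$.

**Definition 3.1** (Uniform optimality). A policy is *uniformly optimal* if, for every $\mu\in\Delta(\mathcal S)$, it maximizes $\pi\mapsto\inf_{P\in\mathcal P}\mu^\top V^{\pi,P}$ over $\Pi_{\mathsf H}$.

**Definition 3.2** (Rectangularity). Let $\mathcal P_s=\{P_s:P\in\mathcal P\}$ and $\mathcal P_{sa}=\{P_{sa}:P\in\mathcal P\}$. The *rectangular extensions* of $\mathcal P$ are

$$\mathcal P^{\rm s}=\prod_s\mathcal P_s,\qquad\mathcal P^{\rm sa}=\prod_{s,a}\mathcal P_{sa}.$$

Both contain $\mathcal P$. The set $\mathcal P$ is *s-rectangular* if $\mathcal P=\mathcal P^{\rm s}$, and *sa-rectangular* if $\mathcal P=\mathcal P^{\rm sa}$.

**The characterizations.** The main theorems of [2] are the following.

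**Theorem 3.3.** *Let $\mathcal P$ be compact and convex, and let $|\mathcal A|\ge2$. Then $\Pi_{\mathsf S}$ contains a uniformly optimal policy for every $r$ and $\gamma$ if and only if $\mathcal P$ is s-rectangular.*

**Theorem 3.4.** *Let $\mathcal P$ be compact and convex, and let $|\mathcal A|\ge2$. Then $\Pi_{\mathsf{SD}}$ contains a uniformly optimal policy for every $r$ and $\gamma$ if and only if $\mathcal P$ is sa-rectangular.*

We keep the starting point of [2], which is to set $\gamma=0$ and compare the worst case over $\mathcal P$ with the worst case over the relevant extension $\mathcal Q$. For $\pi\in\Pi_{\mathsf S}$, put

$$J(\pi,P)=\sum_{s,a}\pi(s,a)P_{sa}^\top r_{sa},\qquad F(\pi)=\min_{P\in\mathcal P}J(\pi,P),\qquad G(\pi)=\min_{P\in\mathcal Q}J(\pi,P).\tag{2}$$

A policy of the kind required by either theorem must maximize both $F$ and $G$. The next lemma rules this out when $\mathcal Q\ne\mathcal P$.

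**Lemma 3.5** (Midpoint lemma). *Let $\mathcal P\subsetneq\mathcal Q$ be nonempty compact sets of kernels, with $\mathcal P$ convex, and let $|\mathcal A|\ge2$. For some reward $r$, the functions $F$ and $G$ have no common maximizer in $\Pi_{\mathsf S}$.*

Here is the idea; the full proof is in Appendix A. Take a linear form $\langle W,\cdot\rangle$ whose only minimizer $Q$ over $\mathcal Q$ lies outside $\mathcal P$. Let $\bar P$ minimize the same form over $\mathcal P$, and let $M=(\bar P+Q)/2$. Given a policy $\sigma$ with positive entries, set

$$r(s,a,s')=\frac{W_{sas'}-W_{sa}^\top M_{sa}}{\sigma(s,a)}.\tag{3}$$

Centering at $M$ makes every policy earn opposite amounts under $\bar P$ and $Q$, so $F+G\le0$. Dividing by $\sigma$ makes these two kernels the worst cases for $\sigma$, so $F(\sigma)+G(\sigma)=0$. Hence *any policy that beats $\sigma$ for $G$ loses to $\sigma$ for $F$*. It remains to choose $\sigma$ so that it can be beaten for $G$, and for this it is enough that two actions at one state earn different amounts under $Q$.

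**Example 3.6.** Take two states and two actions, with all rows equal to the same unknown $(p,1-p)$, $p\in[0,1]$. One outcome of the construction is as follows. Action $a_2$ pays $3$ if the state stays the same and $-1$ otherwise, and action $a_1$ pays twice as much. From a known state the adversary forces a loss, so only $a_2$ is optimal. From the uniform distribution, always playing $a_2$ earns $1$ and always playing $a_1$ earns $2$, whatever $p$ is.

Since history plays no role when $\gamma=0$, the proof also gives [2, Corollary 3.5].

**Corollary 3.7.** *Theorem 3.3 remains true with $\Pi_{\mathsf H}$ in place of $\Pi_{\mathsf S}$. Theorem 3.4 remains true with the deterministic history-dependent policies in place of $\Pi_{\mathsf{SD}}$.*

## 4 Uniform Optimality in Ambiguity-averse MDPs

In an ambiguity-averse MDP [1], a kernel $\tilde P$ is drawn once from a law $\nu$. Throughout, an *instance* is a tuple $(\mathcal S,\mathcal A,\nu,r,\gamma)$ in which $\nu$ has convex support. It is *s-product* if the blocks $\tilde P_s$ are independent, and *sa-product* if the rows $\tilde P_{sa}$ are independent. Given a risk measure $\rho:L_c^\infty\to\mathbb R$, a policy is *optimal for $\mu$* if it maximizes $\rho(\mu^\top V^{\pi,\tilde P})$ over $\Pi_{\mathsf H}$. It is *uniformly optimal* if this holds for all $\mu$.

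**Properties of risk measures.** We call $\rho$:

- *law-invariant* if $\rho(\tilde X)$ is determined by the law of $\tilde X$;
- *monotone* if $\tilde X\le\tilde Y$ a.s. implies $\rho(\tilde X)\le\rho(\tilde Y)$;
- *non-expansive* if $|\rho(\tilde X)-\rho(\tilde Y)|\le\|\tilde X-\tilde Y\|_\infty$;
- *normalized* if $\rho(c)=c$ for all constants $c$;
- *left-continuous* (resp. *right-continuous*) *at constants* if $\tilde X_n\uparrow c$ (resp. $\tilde X_n\downarrow c$) a.s. implies $\rho(\tilde X_n)\to\rho(c)$.

We consider three requirements on $\rho$.

**Condition 1.** Every s-product instance has a uniformly optimal policy in $\Pi_{\mathsf S}$.

**Condition 2.** Every sa-product instance has a uniformly optimal policy in $\Pi_{\mathsf{SD}}$.

**Condition 3.** Every sa-product instance has a policy in $\Pi_{\mathsf M}$ that is optimal for at least one $\mu$.

Each of the first two conditions implies the third, which already has a strong consequence.

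**Lemma 4.1.** *Let $\rho$ be law-invariant, monotone and non-expansive, and assume Condition 3. If $\tilde X,\tilde Y\in L_c^\infty$ have the same support, then $\rho(\tilde X)=\rho(\tilde Y)$.*

As in [2], the proof uses a bandit problem in which history helps. We give each arm a small chance of never failing. With many arms, the rule of staying on an arm until it fails [8] then earns almost the largest possible return, with high probability. Every Markovian policy earns almost the smallest. Condition 3 forces $\rho$ to rank the second return at least as high as the first. Up to a small shift, every law with the given support lies between these two in stochastic order, and the lemma follows.

Continuity at constants then identifies $\rho$. This gives Theorem 4.9 and Corollary 4.10 of [2] together; see Appendix B.

**Theorem 4.2.** *Let $\rho$ be law-invariant, monotone, non-expansive, normalized, and left- or right-continuous at constants. Then each of Conditions 1, 2 and 3 is equivalent to $\rho\in\{\operatorname{ess\,inf},\operatorname{ess\,sup}\}$.*

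## 5 Discussion

**What is simplified.** Table 1 compares our necessity proofs with those of [2]. Compared with the approach of [3], we fix the policy $\sigma$ in advance by one inequality, so there is no set-valued map to analyze.

*Table 1: Ingredients of the necessity proofs.*

| Task | In [2] | Here |
|---|---|---|
| Use non-rectangularity | Simultaneous solvability theorems of [4] | A separating hyperplane and a farthest point |
| Find the reward | Case distinction, Fenchel conjugacy, Rademacher's theorem | Formula (3) and completing a square |
| Learn a good arm | Empirical means, ordered gaps, Hoeffding's inequality | Counting failures |
| Identify $\rho$ | Identities for maxima, then four cases | One stochastic comparison |

**Borrowed ideas.** The choice $\gamma=0$ and the pair $F,G$ come from [2]. So do the use of a bandit instance and the passage from Markov's inequality to stochastic dominance. Dividing rewards by action probabilities appears in [3]. Producing an exposed point as a farthest point is the classical device behind Straszewicz's theorem [11], [9, Theorem 18.6]. The bandit rule goes back to Robbins [8]. The sufficiency proofs follow Shapley's argument [10], and the results are due to [5, 6, 12] in the robust setting. What we add is the midpoint centering, and the reduction to supports through arms that never fail.

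**Limitations.** As in [2], the robust counterexample has $\gamma=0$ and rewards that depend on the next state. We do not characterize the admissible uncertainty sets for a prescribed positive discount factor or for a restricted class of rewards.

## 6 Conclusion

If a compact convex uncertainty set is smaller than its rectangular extension, then rewards centered halfway between two worst-case kernels put the corresponding one-step problems in direct conflict. This observation proves both characterizations for robust MDPs. For ambiguity-averse MDPs, a risk measure that gives no value to learning sees only the support of the return, and one-sided continuity selects an endpoint.

## A Proofs for Section 3

*Proof of Lemma 3.5.*

**Step 1: choice of $W$.** Pick $Q^0\in\mathcal Q\setminus\mathcal P$. Strictly separating $Q^0$ from the compact convex set $\mathcal P$ and rescaling, we obtain $U$ with $\langle U,P-Q^0\rangle>\|P\|^2$ for all $P\in\mathcal P$.

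Let $Q$ minimize $h(P)=\langle U,P\rangle-\|P\|^2$ over $\mathcal Q$; equivalently, $Q$ is a point of $\mathcal Q$ farthest from $U/2$. On $\mathcal P$ we have $h>\langle U,Q^0\rangle\ge h(Q^0)$, so $Q\notin\mathcal P$. With $W=U-2Q$, the inequality $h(P)\ge h(Q)$ reads

$$\langle W,P-Q\rangle\ge\|P-Q\|^2\qquad\text{for all }P\in\mathcal Q.\tag{4}$$

**Step 2: choice of rewards.** Let $\bar P$ minimize $\langle W,\cdot\rangle$ over $\mathcal P$, and let $M=(\bar P+Q)/2$. The numbers $d_{sa}=W_{sa}^\top(Q_{sa}-M_{sa})$ add up to $-\frac12\langle W,\bar P-Q\rangle$, which is negative by (4). So $d_{s_0a_1}<0$ for some pair $(s_0,a_1)$. Fix $a_2\ne a_1$, and choose $\sigma\in\Pi_{\mathsf S}$ with positive entries and with $\sigma(s_0,a_1)/\sigma(s_0,a_2)$ so small that

$$\frac{d_{s_0a_1}}{\sigma(s_0,a_1)}<\frac{d_{s_0a_2}}{\sigma(s_0,a_2)}.\tag{5}$$

Define $r$ by (3). Each row of a kernel $P$ sums to one, so

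$$P_{sa}^\top r_{sa}=\frac{W_{sa}^\top(P_{sa}-M_{sa})}{\sigma(s,a)}.\tag{6}$$

Since $\bar P-M=-(Q-M)$, every $\pi\in\Pi_{\mathsf S}$ satisfies

$$F(\pi)+G(\pi)\le J(\pi,\bar P)+J(\pi,Q)=0.\tag{7}$$

Equality holds at $\pi=\sigma$, because $J(\sigma,P)=\langle W,P-M\rangle$ is minimized over $\mathcal P$ at $\bar P$ and over $\mathcal Q$ at $Q$.

**Step 3: improving on $\sigma$.** For $0<\varepsilon<\sigma(s_0,a_1)$, obtain $\sigma_\varepsilon$ from $\sigma$ by moving probability $\varepsilon$ from $a_1$ to $a_2$ in state $s_0$. Then $J(\sigma_\varepsilon,P)=J(\sigma,P)+\varepsilon\langle L,P\rangle$, where the array $L$ is defined by

$$\langle L,P\rangle=P_{s_0a_2}^\top r_{s_0a_2}-P_{s_0a_1}^\top r_{s_0a_1}.$$

By (5) and (6), $\langle L,Q\rangle>0$. For every $P\in\mathcal Q$, using (4) and completing the square,

$$\begin{aligned}
J(\sigma_\varepsilon,P)-G(\sigma)&=\langle W,P-Q\rangle+\varepsilon\langle L,P\rangle\\
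&\ge\|P-Q\|^2+\varepsilon\langle L,P-Q\rangle+\varepsilon\langle L,Q\rangle\\
&\ge\varepsilon\langle L,Q\rangle-\tfrac14\varepsilon^2\|L\|^2 .
\end{aligned}$$

The last expression does not depend on $P$ and is positive for small $\varepsilon$. Thus any maximizer $\pi$ of $G$ has $G(\pi)>G(\sigma)$. By (7),

$$F(\pi)\le-G(\pi)<-G(\sigma)=F(\sigma),$$

so $\pi$ does not maximize $F$. □

*Proof of Theorems 3.3 and 3.4 and Corollary 3.7.*

**Necessity.** Let $\mathcal Q=\mathcal P^{\rm s}$ for Theorem 3.3 and $\mathcal Q=\mathcal P^{\rm sa}$ for Theorem 3.4. This set is compact. Suppose that $\mathcal Q\neq\mathcal P$, and take $\gamma=0$ and the reward of Lemma 3.5.

Assume that $\pi^\star\in\Pi_{\mathsf H}$ is uniformly optimal, and also deterministic in the case of Theorem 3.4. Only its first decision rule affects its value, so we may take it to be stationary. For stationary policies, $J(\pi,P)=\sum_sV^{\pi,P}(s)$. Optimality for the uniform initial distribution therefore shows that $\pi^\star$ maximizes $F$. It also maximizes $G$:

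- For Theorem 3.3, $G(\pi)=\sum_s\min_{P\in\mathcal P}V^{\pi,P}(s)$. Optimality for $\delta_s$ says that $\pi^\star$ maximizes the term indexed by $s$.
- For Theorem 3.4, $G(\pi)=\sum_{s,a}\pi(s,a)g(s,a)$ with $g(s,a)=\min_{P\in\mathcal P}P_{sa}^\top r_{sa}$. Since $\pi^\star$ is deterministic and optimal for $\delta_s$, its action at $s$ maximizes $g(s,\cdot)$.

This contradicts Lemma 3.5.

**Sufficiency.** We use the minimax theorem: a bilinear function on a product of two nonempty compact convex subsets of Euclidean spaces has a saddle point [9, Section 37].

Let $\mathcal P$ be s-rectangular, and fix any $r$ and $\gamma$. The operator

$$(Tv)(s)=\max_{\alpha\in\Delta(\mathcal A)}\ \min_{p\in\mathcal P_s}\ \sum_a\alpha_a\,p_a^\top(r_{sa}+\gamma v)$$

is a $\gamma$-contraction in the sup norm. Let $v$ be its fixed point, and choose a saddle point $(\pi^\star(s,\cdot),P_s^\star)$ of the displayed game at each state. Rectangularity gives $P^\star\in\mathcal P$. The saddle inequalities are

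$$(P^\star_{sb})^\top(r_{sb}+\gamma v)\le v(s)\le\sum_a\pi^\star(s,a)P_{sa}^\top(r_{sa}+\gamma v)\qquad(s\in\mathcal S,\ b\in\mathcal A,\ P\in\mathcal P).$$

By (1), $V^{\pi,P^\star}\le v\le V^{\pi^\star,P}$ componentwise for all $\pi\in\Pi_{\mathsf H}$ and $P\in\mathcal P$. So, for every $\mu$, the policy $\pi^\star$ guarantees $\mu^\top v$ and no policy guarantees more.

If $\mathcal P$ is sa-rectangular, there is a saddle point with $\pi^\star$ deterministic. Let each row $P^\star_{sa}$ minimize $p^\top(r_{sa}+\gamma v)$ over $p\in\mathcal P_{sa}$, and let $\pi^\star$ play at $s$ an action for which this minimum is largest. □

## B Proofs for Section 4

We use two standard facts. First, since $P\mapsto\mu^\top V^{\pi,P}$ is continuous, the support of the return $\mu^\top V^{\pi,\tilde P}$ is the image of the compact convex set $\operatorname{supp}\nu$. In particular, every return belongs to $L_c^\infty$.

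Second, write $\tilde X\le_{\rm st}\tilde Y$ if $\mathbb P(\tilde X>t)\le\mathbb P(\tilde Y>t)$ for all $t$, or equivalently if $\mathbb P(\tilde Y<t)\le\mathbb P(\tilde X<t)$ for all $t$. A law-invariant monotone $\rho$ preserves this order, as one sees by evaluating both quantile functions at the same uniform variable.

*Proof of Lemma 4.1.* Let $[\ell,u]$ be the common support. The case $\ell=u$ is trivial, so fix $0<\varepsilon<u-\ell$ and put

$$p=\min\{\mathbb P(\tilde X\le\ell+\varepsilon),\ \mathbb P(\tilde Y\ge u-\varepsilon)\}>0,\qquad\eta=\frac{p\,\varepsilon}{u-\ell}\in(0,1).$$

**Step 1: the instance.** Choose $m$ with $(1-\eta/2)^m\le\eta/2$, and set $\gamma=1-\eta/(4m)$. Let $\tilde Z_1,\dots,\tilde Z_m$ be independent with law

$$(1-\eta)\,\delta_0+\tfrac\eta2\,\delta_1+\tfrac\eta2\,\mathrm{Unif}[0,1].$$

Each has support $[0,1]$ and mean at most $\eta$.

There are two states, Play and Rest, and $m$ actions. In Play, action $i$ *succeeds* with probability $\tilde Z_i$, and the state remains Play. Otherwise it *fails*, and the state becomes Rest. From Rest, every action leads to Play. A success pays $(1-\gamma)u$, and every other transition pays $(1-\gamma)\ell$. This is an sa-product instance with convex support, and all returns lie in $[\ell,u]$.

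**Step 2: two returns.** Condition 3 provides $\mu$ and a Markovian policy that is optimal for $\mu$. Let $\tilde R$ be its return, and let $\lambda_t$ be its decision rule in Play at time $t$. Given the kernel, a success occurs at time $t$ with probability at most $\sum_i\lambda_t(i)\tilde Z_i$. Hence

$$\mathbb E[\tilde R-\ell]\le\eta(u-\ell)=p\varepsilon.$$

Let $\tilde H$ be the return from $\mu$ of the policy that starts with action $1$ and moves cyclically to the next action after each failure. With probability at least $1-\eta/2$, some $\tilde Z_i$ equals $1$. On this event the policy fails at most $m-1$ times, so at most $2m$ periods are not successes, and $u-\tilde H\le2m(1-\gamma)(u-\ell)=\frac\eta2(u-\ell)$. Off this event, $u-\tilde H\le u-\ell$. Hence

$$\mathbb E[u-\tilde H]\le\eta(u-\ell)=p\varepsilon.$$

**Step 3: the comparison.** Markov's inequality and the definition of $p$ give

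$$\begin{aligned}
\mathbb P(\tilde R>t)&\le p\le\mathbb P(\tilde Y+\varepsilon>t)&&\text{for }\ell+\varepsilon\le t<u,\\
\mathbb P(\tilde H<t)&\le p\le\mathbb P(\tilde X-\varepsilon<t)&&\text{for }\ell<t\le u-\varepsilon.
\end{aligned}$$

In each line, for $t$ outside the stated range, the left probability is $0$ or the right one is $1$. Therefore $\tilde R\le_{\rm st}\tilde Y+\varepsilon$ and $\tilde X-\varepsilon\le_{\rm st}\tilde H$. Non-expansiveness and the optimality of the Markovian policy now yield

$$\rho(\tilde X)-\varepsilon\le\rho(\tilde H)\le\rho(\tilde R)\le\rho(\tilde Y)+\varepsilon.$$

Let $\varepsilon\to0$, and then exchange $\tilde X$ and $\tilde Y$. □

*Proof of Theorem 4.2.*

**Necessity.** It suffices to assume Condition 3. Let $\tilde X$ have support $[\ell,u]$, and let $\tilde T$ be uniform on $(0,1)$. The variables

$$\ell+(u-\ell)\tilde T^{1/n}\uparrow u\qquad\text{and}\qquad\ell+(u-\ell)\tilde T^{\,n}\downarrow\ell$$

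all have support $[\ell,u]$. By Lemma 4.1, they all have risk $\rho(\tilde X)$. Since $\rho$ is normalized, left-continuity at constants gives $\rho(\tilde X)=u$ for every $\tilde X$, and right-continuity gives $\rho(\tilde X)=\ell$ for every $\tilde X$.

**Sufficiency.** For an s-product (resp. sa-product) instance, $\mathcal P=\operatorname{supp}\nu$ is compact, convex and s-rectangular (resp. sa-rectangular). The essential infimum and supremum of a return are its minimum and maximum over $\mathcal P$. For $\rho=\operatorname{ess\,inf}$, Conditions 1 and 2 therefore follow from the sufficiency proof in Appendix A, which does not use $|\mathcal A|\ge2$.

For $\rho=\operatorname{ess\,sup}$, the contraction principle gives $v$ with

$$v(s)=\max_{a\in\mathcal A}\ \max_{p\in\mathcal P_s}\ p_a^\top(r_{sa}+\gamma v)\qquad(s\in\mathcal S).$$

Choosing maximizers state by state defines $\pi^\star\in\Pi_{\mathsf{SD}}$ and, by rectangularity, $P^\star\in\mathcal P$. By (1), $V^{\pi,P}\le v=V^{\pi^\star,P^\star}$ for all $\pi\in\Pi_{\mathsf H}$ and $P\in\mathcal P$. So $\pi^\star$ is uniformly optimal, and Conditions 1 and 2 hold. In both cases Condition 3 follows. □
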